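# A short proof of asymptotic normality for improved doubly robust estimators of the value of a treatment rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules are often compared through doubly robust estimates of their value. Pan and Zhao (2021) established that, for a fixed rule, four improved estimators and two least squares versions are asymptotically normal when either the propensity score model or the outcome model is correct. Their proof stacks estimating equations and extends a general theorem on semiparametric M-estimation. We give one short, self-contained proof for all six estimators, with explicit variances. It assumes smooth, identified working models and moment conditions. The two kernel-based estimators also require a bounded covariate density, a bounded conditional second moment, expected kernel denominators bounded away from zero, and a shrinking bandwidth matrix $H$ with $n|H|\to\infty$. If the propensity score model is wrong, these two further require negligible smoothing bias. An example shows that this last condition cannot be omitted.

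**Keywords:** Asymptotic normality; Double robustness; Individualized treatment rule; Kernel regression

## 1 Introduction

An individualized treatment rule assigns a treatment to each patient on the basis of covariates. Its value is the mean outcome in a population that follows it. Zhang et al. (2012) estimated the value by augmented inverse-probability weighting (Robins et al., 1994), which is consistent if one of two working models is correct. Such estimators can behave poorly under misspecification (Kang and Schafer, 2007). Rubin and van der Laan (2008), Cao et al. (2009) and Tan (2010) therefore chose the outcome model coefficients to reduce the variance of the final estimator. Pan and Zhao (2021) adapted this idea to treatment rules and added versions stabilized by kernel regression. Zhang et al. (2025) studied a related estimator based on covariate balancing.

The main results of Pan and Zhao, their Theorems 1 and 2, give normal limits for six estimators. As their article describes it, the proof stacks the estimating equations (Stefanski and Boos, 2002), with the entries of three auxiliary arrays as extra parameters. The kernel step is handled by extending Theorem 2 of Chen et al. (2003), which rests on functional derivatives, a first-step convergence rate and stochastic equicontinuity. The other standard route, Section 8 of Newey and McFadden (1994), uses uniform convergence rates for kernel estimators.

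This article makes two simplifications. (1) The four improved estimators solve a single equation, in which the auxiliary arrays are explicit sample averages. Double robustness makes every awkward derivative either zero or irrelevant, so no stacked matrix is formed or inverted. (2) The kernel estimate enters that equation only through a weighted average. After centering at the population version of the smoother, a direct moment calculation expands this average. It uses no uniform rate, no entropy bound, and no smoothness of the regression function or the rule.

The individual devices have precedents. Treating the propensity score derivative as an extra regressor follows Cao et al. (2009). The vanishing derivatives of doubly robust estimators are well known; see Vermeulen and Vansteelandt (2015). The projection in our kernel calculation is that of Hoeffding (1948), used for kernel averages by Powell et al. (1989) and for kernel imputation by Cheng (1994). That a smoother implicitly produces inverse propensity weights is developed by Lin and Han (2022) and, for series estimators, by Han and Ding (2026).

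Pan and Zhao place their technical conditions and variance expressions in a supplement that was not available to us. We therefore state our own conditions in full and do not claim a line-by-line comparison with theirs. None of their lemmas is used.

Section 2 defines the estimators and states the kernel lemma. Section 3 gives the theorems, and Section 4 discusses their scope. The proofs are in Appendices A and B.

## 2 Method

### 2.1 Background and preliminaries

The data are independent copies $O_1,\dots,O_n$ of $O=(X,A,Y)$, with $A\in\{-1,1\}$, and $\mathbb P_n$ denotes their empirical average. Let $\pi_0(a,x)=P(A=a\mid X=x)>0$ and $Q_0(x,a)=E(Y\mid X=x,A=a)$. Fix a measurable rule $d$ and put
$$R=I\{A=d(X)\},\quad p_0=\pi_0\{d(X),X\},\quad q_0=Q_0\{X,d(X)\},\quad \varepsilon=Y-Q_0(X,A).$$
Under the usual causal assumptions, the value of $d$ is $V=E(q_0)$.

The working models are $\pi(a,x;\gamma)\in(0,1)$ and $Q(x,a;\beta)$. Suppressing $\theta=(\gamma,\beta)$, write
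$$p=\pi\{d(X),X;\gamma\},\quad q=Q\{X,d(X);\beta\},\quad \rho=R/p,\quad w=(1-p)/p .$$
A dot denotes the gradient in $\beta$. Each estimator of $V$ has the form $\hat V(\hat\theta)$, where $\hat V(\theta)=\mathbb P_n\xi$ and
$$\xi=q+\rho(Y-q)=q_0+\rho\varepsilon+(\rho-1)(q_0-q). \tag{1}$$
Since $E(\varepsilon\mid X,A)=0$ and $E(\rho\mid X)=p_0/p$, we have $E\xi=V$ whenever $p=p_0$ or $q=q_0$. The least squares estimator $\hat\beta^{\rm LS}$ solves $\mathbb P_n\{\dot Q(Y-Q)\}=0$, where $Q=Q(X,A;\beta)$.

### 2.2 Improved estimators with a fully specified propensity score

When $p$ contains no unknown parameter, the estimators $\hat\beta^{\rm opt1}$ and $\hat\beta^{\rm opt2}$ solve
$$\mathbb P_n\big[w\dot q\{\rho(Y-q)+\lambda(1-\rho)(\hat q-q)\}\big]=0 \tag{2}$$
with $\lambda=0$ and $\lambda=1$, respectively. Here $\hat q=\hat Q_0\{X,d(X)\}$, where
$$\hat Q_0(x,a)=\frac{\sum_jK_n(x,X_j)I(A_j=a)Y_j}{\sum_jK_n(x,X_j)I(A_j=a)}.$$
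A covariate vector $x=(x_c,x_f)$ has a continuous part in $\mathbb R^k$ and a part in a finite set. Let $\mu$ be the product of Lebesgue and counting measure. The kernel is
$$K_n(x,x')=|H|^{-1/2}K\{H^{-1/2}(x_c'-x_c)\}\,\ell_n(x_f,x_f'),$$
which includes the product kernels of Racine and Li (2004). Define the expected denominator, the population smoother and the smoothing bias by
$$f_n(x,a)=E\{K_n(x,X)I(A=a)\},\qquad \bar Q_n(x,a)=\frac{E\{K_n(x,X)I(A=a)Y\}}{f_n(x,a)},$$
$$B_n=\bar Q_n\{X,d(X)\}-q_0 .$$

**(C1)** The function $K$ is bounded and integrable, with $\int K=1$. The smoothing parameters are nonrandom, with $H\to0$, $n|H|\to\infty$ and $\ell_n(x_f,x_f')\to I(x_f=x_f')$. The vector $X$ has a bounded $\mu$-density $f$, and $E(Y^2\mid X,A)$ is bounded. For some $c>0$ and all large $n$, $f_n(\cdot,a)\ge c$ on $\mathcal X=\{f>0\}$ for $a=\pm1$.

Kernels of higher order are allowed. The condition $n|H|\to\infty$ says that the usual stochastic error $(n|H|^{1/2})^{-1/2}$ is $o(n^{-1/4})$, the rate that appears in Chen et al. (2003).

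**Lemma 1.** *Assume (C1), and let $g=g(X,A)$.*

*(a) If $E|g|<\infty$, then $\mathbb P_n|g(\hat q-q_0)|=o_p(1)$.*

*(b) If $Eg^2<\infty$ and $\bar g=E(g\mid X)$, then*
$$\mathbb P_n\{g(\hat q-q_0)\}=\mathbb P_n(\bar gR\varepsilon/p_0)+E(\bar gB_n)+o_p(n^{-1/2}).$$

The proof is in Appendix A. In (2) the relevant weight is $(1-\rho)w\dot q$. If $p=p_0$, this weight has conditional mean zero, so both leading terms in (b) vanish.

### 2.3 Improved estimators with a nuisance parameter in the propensity score

Put $s=(\partial p/\partial\gamma)/(1-p)$. The likelihood score is $S=(\rho-1)s$, and $\hat\gamma$ solves $\mathbb P_nS=0$. Note that $\partial\xi/\partial\gamma=-\rho ws(Y-q)$. Define
$$\Sigma_n=\mathbb P_n(SS^\top),\qquad \tau_n=\Sigma_n^{-1}\mathbb P_n\{\rho ws(Y-q)\},\qquad r_n=q+s^\top\tau_n ,$$
so that $\dot r_n=\dot q-\mathbb P_n(\rho w\dot qs^\top)\Sigma_n^{-1}s$.

The two bracketed factors in equation (9) of Pan and Zhao are exactly $\dot r_n$ and $Y-r_n$. Their equations (9) and (10), defining $\hat\beta^{\rm opt3}$ and $\hat\beta^{\rm opt4}$, therefore read $\Psi_n(\hat\gamma,\beta)=0$ with $\lambda=0$ and $\lambda=1$, where
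$$\Psi_n(\theta)=\mathbb P_n\big[w\dot r_n\{\rho(Y-r_n)+\lambda(1-\rho)(\hat q-r_n)\}\big]. \tag{3}$$
Equation (2) is the case in which $\gamma$ and $s$ have dimension zero.

Define $\Sigma$, $\tau$ and $r$ by replacing $\mathbb P_n$ with $E$, and put $\omega=\rho+\lambda(1-\rho)$. The population version of (3) is
$$\Psi(\theta)=E\{\omega w\dot r(q_0-r)\}. \tag{4}$$
For least squares we instead set $\Psi_n=\mathbb P_n\{\dot Q(Y-Q)\}$, $\Psi=E\{\dot Q(Y-Q)\}$ and $\lambda=0$.

## 3 Theoretical results

The following conditions refer to the estimator under consideration. Write $z=(\dot q^\top,s^\top)^\top$ and $g=(1-\rho)wz$. Requirements on $\gamma$ are void when the propensity score is fully specified.

**(C2)** The parameter set $\Theta=\mathcal G\times\mathcal B$ is compact and convex, and $\hat\theta\in\Theta$ solves its equations with probability tending to one. There is an interior point $\theta^*=(\gamma^*,\beta^*)$ such that $\gamma^*$ is the only zero of $ES$ in $\mathcal G$, and $\beta^*$ is the only zero of $\Psi(\gamma^*,\cdot)$ in $\mathcal B$. At $\theta^*$, the matrices $\Sigma$, $E(\partial S/\partial\gamma^\top)$ and $J=-\partial\Psi/\partial\beta^\top$ are nonsingular.

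**(C3)** The working models are twice continuously differentiable in their parameters. Each function listed below is square integrable at $\theta^*$, and it and its first derivatives in $\theta$ have an integrable envelope on $\Theta$.

- For every estimator: $S$ and $\xi$.
- For least squares: $\dot Q(Y-Q)$.
- For the improved estimators: $SS^\top$, $\rho wz(Y-q)$, $\rho wzs^\top$, $\lambda g$, $\lambda g(q_0-q)$ and $\lambda gs^\top$.

**(C4)** At $\theta^*$, $\ \delta_n=E\{(1-p_0/p)\,w\dot rB_n\}=o(n^{-1/2})$.

If $\hat\theta$ is already known to be consistent, $\mathcal G$ and $\mathcal B$ may be taken to be small balls, and uniqueness follows from nonsingularity. The list in (C3) consists of the terms that appear when the equations are multiplied out.

A model is called correct if it contains the truth at some point of its parameter set. A correct propensity score model has $p=p_0$ at $\gamma^*$, because the score has mean zero at the truth. In that case $\delta_n=0$, so (C4) holds automatically.

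In the theorems, all quantities are evaluated at $\theta^*$, and $b=E\{(1-\rho)\dot q\}$.

**Theorem 1** (Fully specified propensity score). *Let $\hat\beta$ be $\hat\beta^{\rm LS}$, $\hat\beta^{\rm opt1}$ or $\hat\beta^{\rm opt2}$. Assume (C2) and (C3), and for $\hat\beta^{\rm opt2}$ also (C1) and (C4). If either working model is correct, then*
$$\sqrt n\{\hat V(\hat\beta)-V\}\xrightarrow{D}N(0,U).$$
*If the propensity score is correct,*
$$U=\operatorname{Var}(q_0)+E(\rho^2\varepsilon^2)+E\{w(q_0-q)^2\}.$$
*If the outcome model is correct,*
$$U=\operatorname{Var}(q_0)+E\{(\rho+b^\top J^{-1}\eta)^2\varepsilon^2\}, \tag{5}$$
*where $\eta=\dot Q$, $\ \rho w\dot q$ and $(R/p_0)w\dot q$ for the three estimators, respectively.*

**Theorem 2** (Estimated propensity score). *Let $\hat\beta$ be $\hat\beta^{\rm LS}$, $\hat\beta^{\rm opt3}$ or $\hat\beta^{\rm opt4}$. Assume (C2) and (C3), and for $\hat\beta^{\rm opt4}$ also (C1) and (C4). If either working model is correct, then*
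$$\sqrt n\{\hat V(\hat\gamma,\hat\beta)-V\}\xrightarrow{D}N(0,U).$$
*If the propensity score model is correct, $U=\sigma^2(\beta^*)$, where*
$$\sigma^2(\beta)=\operatorname{Var}(q_0)+E(\rho^2\varepsilon^2)+E\{w(q_0-r)^2\}\quad\text{at }(\gamma^*,\beta). \tag{6}$$
*If the outcome model is correct, $U$ is given by (5), with $\eta=\dot Q$ for least squares and otherwise*
$$\eta=\rho w(\dot r-Ls)+\lambda(R/p_0-\rho)w\dot r,\qquad L=E(\omega w\dot rs^\top)\Sigma^{-1}. \tag{7}$$

**Remark 1.** The limits $\beta^*$ are those of Pan and Zhao. Solving their equation (11) for the auxiliary arrays and substituting into their (12), or its augmented version, gives $\Psi(\gamma^*,\beta)=0$. Limit laws are unique, so the variances above equal their $U_1,\dots,U_6$ wherever both sets of conditions hold. If both models are correct, then $b=0$ and $r=q_0$, and all six variances equal $\operatorname{Var}(q_0)+E(\rho^2\varepsilon^2)$.

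The efficiency property that motivates the estimators also follows.

**Corollary 1.** *Suppose the propensity score model is correct and the conditions of Theorem 1 or 2 hold for an improved estimator. If $\tilde\beta=\beta+O_p(n^{-1/2})$ with $\beta$ interior to $\mathcal B$, then $\hat V(\hat\gamma,\tilde\beta)$ has asymptotic variance $\sigma^2(\beta)$. If $\sigma^2$ attains its minimum over $\mathcal B$ at an interior point, that point is $\beta^*$.*

**Remark 2.** Condition (C4) cannot be dropped. Suppose the outcome model is correct, $\lambda=1$ and $\sqrt n\,\delta_n\to\delta$. Appendix B shows that the limit is then $N(b^\top J^{-1}\delta,U)$.

For example, let $X$ be uniform on $[0,1]$, let $A$ be an independent fair sign, and let $Y$ be $X$ plus independent standard normal noise. Take $d\equiv1$, $p=1/4$, $Q=\beta x$, the uniform kernel on $[-1,1]$, and $H=h^2$ with $h=n^{-1/4}$. Conditions (C1)–(C3) hold. The bias is $(h-X)/2$ on $[0,h]$, $(1-h-X)/2$ on $[1-h,1]$, and zero elsewhere. Hence $\delta_n=3h^2/4+O(h^3)$. Since $b=-1/2$ and $J=1$, the limit for $\hat\beta^{\rm opt2}$ has mean $-3/8$.

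**Remark 3.** Condition (C4) is ordinary undersmoothing. Let $H=h^2I$, let $K$ have compact support and order $t$, and let $f\pi_0(a,\cdot)$ and $Q_0(\cdot,a)$ have bounded derivatives up to order $t$ inside $\mathcal X$. Suppose $\ell_n$ converges at rate $o(n^{-1/2})$. Taylor's formula gives $B_n=O(h^t)+o(n^{-1/2})$ wherever the kernel window lies inside $\mathcal X$. This is negligible if $nh^{2t}\to0$, which is compatible with (C1) when $t>k$.

With bounded weights and a regular boundary, the boundary layer adds $O(h^2)$ to $\delta_n$. For $k=1$ and $t=2$, any $h$ with $n^{-1/2}\ll h\ll n^{-1/4}$ therefore works. For $k\ge2$, conditions (C1) and (C4) together require the boundary term to be absent or corrected. A uniform $o_p(n^{-1/4})$ rate for $\hat Q_0$ would impose a restriction of the same kind. Appendix A applies unchanged to any boundary-corrected kernel with properties (K1) and (K2) stated there.

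## 4 Discussion

The proof separates two cases. If the propensity score is correct, only the root-$n$ rate of $\hat\beta$ matters. If the outcome model is correct, the equation for $\beta$ is, to first order, a weighted average of the errors $\varepsilon$, and the estimated weights can be replaced by their limits.

Appendix B uses $\hat q$ only through the two conclusions of Lemma 1. The theorems therefore hold for any first-step estimator, and under any alternative to (C1), for which those conclusions hold. Like the two theorems of Pan and Zhao, our results concern a fixed rule. Inference for an estimated optimal rule is not addressed here.

## Appendix A: Proof of Lemma 1

Throughout, $C$ denotes a constant that does not depend on $n$. We use two properties of the kernel.

**(K1)** $|K_n|\le M$ for some $1\le M=M_n=o(n^{1/2})$, and $\int|K_n(x,x')|\,\mu(dx')\le C$.

**(K2)** If $u_n\to u$ in $L^2(\mathcal X,\mu)$, then $\int_{\mathcal X}K_n(\cdot,x)u_n(x)\,\mu(dx)$ and $\int_{\mathcal X}K_n(x,\cdot)u_n(x)\,\mu(dx)$ both tend to $u$ in that space.

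Property (K1) is immediate from (C1). For (K2), extend the functions by zero. By Minkowski's inequality, the error of the convolution in $x_c$ is at most
$$\|K\|_1\|u_n-u\|_2+\int|K(t)|\,\|u(\cdot\pm H^{1/2}t)-u\|_2\,dt .$$
This tends to zero because translation is continuous in $L^2$. The finite matrix $\ell_n$ tends to the identity, which gives (K2).

Splitting $g$ according to the value of $d(X)$, we may suppose that $g$ vanishes unless $d(X)=a$. Write
$$T=I(A=a),\quad e=\pi_0(a,\cdot),\quad m=Q_0(\cdot,a),\quad m_n=\bar Q_n(\cdot,a),\quad f_n=f_n(\cdot,a).$$
By (K2), $f_n\to fe$ and $f_nm_n\to fem$ in $L^2(\mathcal X,\mu)$. In particular, $fe\ge c$ almost everywhere on $\mathcal X$, so the norms of $L^2(\mathcal X,\mu)$ and $L^2(P_X)$ are equivalent. It also follows that
$$f/f_n\to1/e,\qquad m_n\to m\qquad\text{boundedly and in }P_X\text{-probability}. \tag{8}$$

*Removing the denominator.* Put
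$$\kappa_{ij}=\frac{K_n(X_i,X_j)T_j}{f_n(X_i)},\qquad D_i=\frac1n\sum_j\kappa_{ij},\qquad N_i=\frac1n\sum_j\kappa_{ij}\{Y_j-m_n(X_i)\}.$$
Then $\hat Q_0(X_i,a)-m_n(X_i)=N_i/D_i$.

Condition on $(X_i,A_i)$. The terms with $j\ne i$ in $N_i$ and in $D_i-1=n^{-1}\sum_j(\kappa_{ij}-1)$ are independent and centered. By (K1), $E(|\kappa_{ij}|^t\mid X_i,A_i)\le CM^{t-1}$ for $j\ne i$ and $t=2,4$, while $|\kappa_{ii}|\le CM$. The formulas for the second and fourth moments of an independent sum give
$$E(N_i^2\mid X_i,A_i)\le CM/n,\qquad E\{(D_i-1)^4\mid X_i,A_i\}\le C(M/n)^2. \tag{9}$$
A union bound now gives $P(\min_iD_i<1/2)\le CM^2/n\to0$. Outside this event,
$$|N_i/D_i|\le2|N_i|,\qquad |N_i/D_i-N_i|\le2|N_i|\,|D_i-1| .$$

By the first inequality, the average in (a) is at most $2n^{-1}\sum_i|g_iN_i|+\mathbb P_n|g(m_n-m)|$. The expectation of this bound tends to zero by (8) and (9), which proves (a).

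By the second inequality, (9) and the Cauchy–Schwarz inequality, replacing $N_i/D_i$ by $N_i$ in (b) costs $O_p(M/n)=o_p(n^{-1/2})$. Thus
$$\mathbb P_n\{g(\hat q-q_0)\}=\mathbb P_n\{g(m_n-m)\}+\frac1{n^2}\sum_{i\ne j}u_{ij}+o_p(n^{-1/2}), \tag{10}$$
where $u_{ij}=g_i\kappa_{ij}\{Y_j-m_n(X_i)\}$. The omitted terms with $i=j$ also contribute $O_p(M/n)$. The first term on the right of (10) has mean $E(\bar gB_n)$, and its variance is $o(1/n)$ by (8).

*Projecting the double sum.* For $i\ne j$ we have $E(u_{ij}\mid O_i)=0$ and $Eu_{ij}^2\le CM\,Eg^2$. The other conditional mean is
$$\bar u_j=E(u_{ij}\mid O_j)=T_j\int_{\mathcal X}K_n(x,X_j)\,\frac{\bar g(x)f(x)}{f_n(x)}\,\{Y_j-m_n(x)\}\,\mu(dx).$$
The variable $u_{ij}-\bar u_j$ has mean zero given $O_i$ and given $O_j$. Two such variables are therefore uncorrelated unless they involve the same unordered pair of indices. Hence $n^{-2}\sum_{i\ne j}(u_{ij}-\bar u_j)$ has second moment $O(M/n^2)=o(1/n)$.

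By (8), $\bar gf/f_n\to\bar g/e$ and $\bar gfm_n/f_n\to\bar gm/e$ in $L^2$. Property (K2) and the bound on $E(Y^2\mid X,A)$ then give
$$\bar u_j\to T_j\varepsilon_j\,\bar g(X_j)/e(X_j)\quad\text{in }L^2(P).$$
Both sides are centered, so their sample averages differ by $o_p(n^{-1/2})$. The double sum in (10) is thus $\mathbb P_n(\bar gT\varepsilon/e)+o_p(n^{-1/2})$. Finally, $T/e=R/p_0$ where $d(X)=a$, which proves (b). ∎

## Appendix B: Proofs of Theorems 1 and 2 and Corollary 1

Theorem 1 is the case of Theorem 2 in which $\gamma$ has dimension zero, so we prove them together. To cover Remark 2 as well, we assume only $\delta_n=O(n^{-1/2})$ until the last line. Terms multiplied by $\lambda$ are absent when $\lambda=0$.

We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). It states that if $F(O,\theta)$ is continuous in $\theta$ on a compact set and has an integrable envelope, then $EF$ is continuous and $\sup_\theta|\mathbb P_nF-EF|=o_p(1)$. By (C3), it applies to the listed functions and their derivatives, and their expectations may be differentiated under the integral sign.

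**Step 1: Consistency.** Uniform convergence of $\mathbb P_nS$ and uniqueness of the zero of $ES$ give $\hat\gamma\to\gamma^*$ in probability. For the improved estimators, we may therefore shrink $\mathcal G$ so that $\Sigma$ is nonsingular throughout it.

Write $\dot r_n=\Lambda_nz$ and $\dot r=\Lambda z$, where $\Lambda_n=[\,I,\,-\mathbb P_n(\rho w\dot qs^\top)\Sigma_n^{-1}]$ and $\Lambda$ is its population version. Multiplying out (3) gives
$$\Psi_n=\Psi_n^0+\lambda\Lambda_n\Delta_n,\qquad \Delta_n=\mathbb P_n\{g(\hat q-q_0)\},$$
$$\Psi_n^0=\Lambda_n\big[\mathbb P_n\{\rho wz(Y-q)+\lambda g(q_0-q)\}-\mathbb P_n(\omega wzs^\top)\tau_n\big]. \tag{11}$$
For least squares, put $\Psi_n^0=\Psi_n$. In every case, $\Psi_n^0$ is a smooth function of averages of the functions in (C3), and $\Psi$ is the same function of their expectations.

Apply Lemma 1(a) to the envelope of $g$ and its derivatives. This shows that $\Delta_n$ and its derivatives tend to zero uniformly in probability. Hence $\Psi_n\to\Psi$ uniformly in probability, together with first derivatives. It follows that $\Psi(\gamma^*,\hat\beta)=o_p(1)$, so $\hat\beta\to\beta^*$ in probability by (C2).

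**Step 2: Linearization.** From now on, quantities are evaluated at $\theta^*$. The central limit theorem gives $\Psi_n^0=O_p(n^{-1/2})$ and $\Lambda_n-\Lambda=O_p(n^{-1/2})$. Since $\Delta_n=o_p(1)$, we may replace $\Lambda_n\Delta_n$ by $\Lambda\Delta_n$ at a cost of $o_p(n^{-1/2})$. Lemma 1(b), with weight $\Lambda g=(1-\rho)w\dot r$, then yields
$$\Psi_n=\Psi_n^0+\lambda\,\mathbb P_n\{(R/p_0-\rho)w\dot r\varepsilon\}+\lambda\delta_n+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{12}$$

Apply the mean value theorem, row by row, to $\mathbb P_nS$, $\Psi_n$ and $\hat V$. The intermediate derivatives converge to their population values at $\theta^*$, by uniform convergence and Step 1. Nonsingularity gives first $\hat\gamma-\gamma^*=O_p(n^{-1/2})$ and then $\hat\beta-\beta^*=O_p(n^{-1/2})$. Consequently, up to errors $o_p(n^{-1/2})$,
$$\hat\gamma-\gamma^*=-\{E(\partial S/\partial\gamma^\top)\}^{-1}\mathbb P_nS, \tag{13}$$
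$$J(\hat\beta-\beta^*)=\Psi_n+(\partial\Psi/\partial\gamma^\top)(\hat\gamma-\gamma^*), \tag{14}$$
$$\hat V(\hat\theta)=\mathbb P_n\xi-\tau^\top\Sigma(\hat\gamma-\gamma^*)+b^\top(\hat\beta-\beta^*). \tag{15}$$

**Step 3: Correct propensity score.** Here $E(\rho\mid X)=1$, so $b=0$. Differentiating $\sum_a\pi(a,X;\gamma)=1$ twice gives $-E(\partial S/\partial\gamma^\top)=\Sigma$. By (13), (15) and (1),
$$\hat V(\hat\theta)-V=\mathbb P_n\big\{(q_0-V)+\rho\varepsilon+(\rho-1)(q_0-r)\big\}+o_p(n^{-1/2}).$$
The three summands are centered and orthogonal, and $E\{(\rho-1)^2\mid X\}=w$. The central limit theorem gives the variance (6).

**Step 4: Correct outcome model.** Let $Q(\cdot\,;\beta_0)=Q_0$. At $(\gamma,\beta_0)$ we have $\tau=0$ and $r=q_0$ for every $\gamma$, so $\Psi(\gamma,\beta_0)=0$ identically in $\gamma$. The same identity is immediate for least squares. Therefore $\beta^*=\beta_0$ and $\partial\Psi/\partial\gamma^\top=0$, and $\hat\gamma$ disappears from both (14) and (15).

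For least squares, $\Psi_n=\mathbb P_n(\dot Q\varepsilon)$. For the improved estimators, (11) becomes
$$\begin{aligned}\Psi_n^0&=\Lambda_n\big[\mathbb P_n(\rho wz\varepsilon)-\mathbb P_n(\omega wzs^\top)\Sigma_n^{-1}\mathbb P_n(\rho ws\varepsilon)\big]\\&=\mathbb P_n\{\rho w(\dot r-Ls)\varepsilon\}+o_p(n^{-1/2}),\end{aligned}$$
because the two averages containing $\varepsilon$ are $O_p(n^{-1/2})$ and their coefficients converge.

In both cases, (12) gives $\Psi_n=\mathbb P_n(\eta\varepsilon)+\lambda\delta_n+o_p(n^{-1/2})$, with $\eta$ as in Theorem 2. Substituting into (14) and (15), and using (1), we obtain
$$\hat V(\hat\theta)-V=\mathbb P_n\big\{(q_0-V)+(\rho+b^\top J^{-1}\eta)\varepsilon\big\}+\lambda b^\top J^{-1}\delta_n+o_p(n^{-1/2}).$$
The two summands in the average are centered, square integrable and orthogonal. Under (C4), the central limit theorem gives the variance (5). If instead $\sqrt n\,\delta_n\to\delta$, it gives the limit stated in Remark 2. ∎

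**Proof of Corollary 1.** Evaluate everything at $\gamma^*$. The function $w\dot r(q_0-r)=E\{\rho w\dot r(Y-r)\mid X\}$ has an integrable envelope on $\mathcal B$ by (C3). Since $\sigma^2(\beta^*)$ is finite and $\mathcal B$ is convex, $\sigma^2$ is finite and differentiable on $\mathcal B$. As $E(\omega\mid X)=1$, comparison with (4) shows that its gradient is $-2\Psi(\gamma^*,\cdot)$. An interior minimizer is therefore the unique zero $\beta^*$.

Expansion (15) and Step 3 use only the root-$n$ consistency of the estimator of $\beta$. They therefore apply to $\tilde\beta$ and give the variance $\sigma^2(\beta)$. ∎
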